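\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\side}{\mathit{side}}
\newcommand{\need}{\mathit{need}}
\newcommand{\home}{\mathit{home}}
\newcommand{\BCN}{\mathit{BCN}}
\newcommand{\dem}{\mathit{dem}}
\newcommand{\opt}{\mathit{opt}}

\title{Reconstructing a single-head formula from arbitrary clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variables are easy to forget when, for some choice of their signs, each is the head of at most one clause and no clause has two of them as heads. Liberatore's algorithm finds such a form for definite Horn formulae, with fixed signs and in exponential time. This article gives an algorithm for an arbitrary CNF formula and an arbitrary set of its variables. It finds the signs and an equivalent single-head form whenever they exist. It runs in polynomial time given an oracle that tells whether the input entails a clause, and therefore in polynomial time outright on Horn, renamable Horn and 2CNF formulae, among others. The part of the output that contains no head is not always clausal, which is unavoidable in polynomial size. Unless P${}={}$NP, the oracle cannot be removed, and the result does not extend to clauses with several heads.
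\end{abstract}

\section{Introduction}

Forgetting variables from a propositional formula produces a formula over the remaining variables that has the same consequences on them~\cite{LLM}. In clausal form, the result can be exponentially larger than the input. Liberatore observed that this does not happen to a definite Horn formula in which no two clauses share a head: every variable to forget can be replaced by the body of its only clause~\cite{L-common}. He called such formulae single-head.

A formula that is not single-head may be equivalent to one that is. Liberatore gave two algorithms for finding the latter. The first is polynomial but may miss it~\cite{L-one}. The second never misses it but may take exponential time~\cite{L-rec}. Both accept definite Horn formulae only. The conclusions of the second article ask whether the reconstruction can be carried over to general propositional formulae.

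Replacement itself needs much less than a definite Horn formula. The variables that are kept may occur in any way. The variables that are forgotten may be negated beforehand, since this does not affect the result. For example,
\[
\{a\vee b,\ ay\to x,\ by\to x\}
\]
is not Horn and has two clauses of head $x$. It is equivalent to $\{a\vee b,\ y\to x\}$, where $x$ can be replaced. The non-Horn clause is what makes the two equivalent, so it cannot be set aside while the Horn part is processed. Signs matter even in the definite Horn case. The formulae $\{a\to c,\ b\to c\}$ and $\{a\to b,\ b\to c,\ c\to b\}$ are among the failures listed in~\cite{L-rec}, yet both are single-head once all variables are negated.

This article solves the reconstruction problem in that generality. The input is a CNF formula $F$ and a set of variables $X$. The output, if one exists, is a sign for each variable of $X$ and an equivalent formula made of rules with distinct heads and of constraints that contain no head. The algorithm takes polynomial time with an oracle for the entailment of clauses from $F$ (Theorem~\ref{main}). It is therefore polynomial on every class of CNF formulae where that entailment is polynomial. Definite Horn formulae are one such class, and the problem of~\cite{L-rec} is the special case where all variables are in $X$ and all signs are prescribed positive.

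The constraints in the output are disjunctions of conjunctions of literals. They can be made clauses in polynomial time when $X$ comprises all variables, or when each input clause has a bounded number of variables of $X$. In general, clauses would take exponential space.

Two obstacles are specific to the general case. The bodies of the input clauses no longer reveal the bodies to output, as the first example shows. They are recovered from the models in which a variable cannot be flipped. The signs offer exponentially many choices. They are settled greedily, by proving that certain partial choices never have to be withdrawn.

Some ideas come from earlier work. Processing classes of equivalent bodies in increasing order, with no backtracking, is the plan of Liberatore's algorithm. It has roots in the theory of minimum covers of implications~\cite{Maier}. The same decomposition, and the fact that bodies can be drawn from a short list, underlie a recent approximation algorithm for Horn minimization~\cite{BCM}. The search for bodies below splits a set into blocks and arranges a block in a cycle, much as Brandes et al.\ do for cactus supports of hypergraphs~\cite{BCPS}. The search for signs is patterned on the 2SAT algorithm of Even, Itai and Shamir~\cite{EIS}. Lewis used 2SAT to rename a given set of clauses as Horn~\cite{Lewis}; here the clauses to be renamed are not given. The single-headed hydras of~\cite{SST} are a different notion: they have one head per body rather than one body per head.

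Section~\ref{previously} collects what is used from the literature. Section~\ref{forms} defines single-head forms for arbitrary formulae. Section~\ref{reconstruction} presents the reconstruction algorithm for given signs, and Section~\ref{iteration} the function it calls at each iteration. Section~\ref{signs} finds the signs and proves the main theorem. Section~\ref{limits} shows two limits to further improvement.

\section{Previously}
\label{previously}

The main theorem of~\cite{L-rec} is that a certain algorithm, run on a definite Horn formula, returns an equivalent single-head formula exactly when one exists. That theorem is not used in the proofs below, but some of its notation is.

The input $F$ is a set of non-tautological clauses over $n$ variables. All formulae considered as outputs are over the same variables. An interpretation is the set of literals it makes true. A set of literals is \emph{consistent with $F$} if some model of $F$ contains it. In $B\to P$, the set $B$ is read as a conjunction and the set $P$ as a disjunction. An \emph{entailment test} is a question $F\models\gamma$, where $\gamma$ is a clause.

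If $S$ is a set of implications $B\to x$, a set of literals is \emph{closed} under $S$ if it contains $x$ whenever it contains $B$. The least closed superset of $A$ is denoted $S(A)$. It is computed by forward chaining, treating literals as unrelated symbols.

One algorithmic result is needed. A PQ-tree is a rooted ordered tree in which the children of a P-node may be permuted freely and those of a Q-node may only be reversed. It represents the orders of its leaves obtainable in this way.

\begin{lemma}[Booth and Lueker~\cite{BL}]
\label{pq}
Given a finite set and a family of its subsets, a polynomial algorithm either reports that no linear order makes every subset consecutive, or builds a PQ-tree representing exactly the orders that do.
\end{lemma}

\section{Single heads outside Horn}
\label{forms}

A \emph{signing} of a set of variables is a set $D$ containing exactly one literal for each of them. The literals of $D$ are the possible heads. Both literals of every other variable are \emph{side literals}, and $U$ is the set of all of them. The \emph{atoms} are the members of $D\cup U$. The side literals in a set $A$ are denoted $\side(A)$.

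Every clause can be written as $B\to P$, where $P$ comprises its literals in $D$ and $B$ the negations of the others. The set $B$ consists of atoms.

\begin{definition}
A \emph{rule} is a clause $B\to x$ where $x\in D$ and $B$ is a set of atoms not containing $x$. A \emph{constraint} is a formula built with $\wedge$ and $\vee$ from constants and literals not in $D$. A \emph{$D$-form} is a conjunction of constraints and of rules with distinct heads. A \emph{single-head form over $X$} is a $D$-form for some signing $D$ of $X$.
\end{definition}

Thus, a set of non-tautological clauses is a $D$-form when every literal of $D$ is in at most one clause and every clause has at most one literal of $D$. On definite Horn formulae, with $D$ the set of all positive literals, this is Liberatore's definition.

An interpretation is determined by its true atoms, and is identified with them while $D$ is fixed. A \emph{lowering} of an interpretation results from making zero or more literals of $D$ false. Constraints stay true under lowering. This allows the rules to be described without mentioning the constraints.

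\begin{definition}
A \emph{$D$-basis} of $F$ is a set $G$ of rules with distinct heads such that $F\models G$, and every lowering of a model of $F$ that satisfies $G$ is a model of $F$.
\end{definition}

\begin{lemma}
\label{basis}
A set $G$ is the set of rules of a $D$-form equivalent to $F$ if and only if it is a $D$-basis of $F$. In that case, for every $D'\subseteq D$ the rules of $G$ with head in $D'$ are a $D'$-basis of $F$.
\end{lemma}

\begin{proof}
The rules of an equivalent $D$-form are a basis because constraints survive lowering. Conversely, take the disjunction, over the models $M$ of $F$, of the conjunction of the literals that are true in $M$ and not in $D$. This constraint holds exactly on the lowerings of the models of $F$. Its conjunction with a basis is equivalent to $F$.

For the last claim, a $D$-form is also a $D'$-form: atoms remain atoms, and the rules with head outside $D'$ become constraints.
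\end{proof}

A rule whose body is inconsistent with $F$ holds in every lowering of every model, so it can be deleted from a basis. All bodies in a basis are from now on assumed consistent with $F$.

Distinct heads leave only one way to derive each atom. Therefore, each atom has a unique minimal set of requirements.

\begin{lemma}
\label{needs}
Let $S$ be a set of rules with distinct heads, and let $A$ and $Z$ be sets of atoms such that $Z$ contains no head of $S$. Every $v\in S(A\cup Z)$ has a set $\need(v)\subseteq Z\setminus A$, computable in polynomial time, such that for all $Q\subseteq Z$
\[
v\in S(A\cup Q)\quad\text{if and only if}\quad \need(v)\subseteq Q .
\]
\end{lemma}

\begin{proof}
Proceed in the order of forward chaining from $A\cup Z$. Set $\need(v)=\emptyset$ if $v\in A$, and $\need(v)=\{v\}$ if $v\in Z\setminus A$. Otherwise, $\need(v)$ is the union of the sets $\need(w)$ over the atoms $w$ in the body of the rule of $v$. The claim is clear in the first two cases. In the third, $v$ is in $S(A\cup Q)$ exactly when the body of its only rule is, and induction applies.
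\end{proof}

These sets are said to be computed \emph{for $(S,A,Z)$}. Their first use is to confirm that the definition serves its purpose.

\begin{lemma}
\label{forget}
The variables of $D$ can be forgotten from a $D$-form in polynomial time. If its constraints are $m$ clauses, the result has at most $m$ clauses.
\end{lemma}

\begin{proof}
Let $G$ be the rules. An assignment $Q$ to the other variables extends to a model if and only if its least extension satisfying $G$, which is $G(Q)$, satisfies the constraints. Compute $\need$ for $(G,\emptyset,U)$. In the constraints, replace the negation of each $x\in D$ by the disjunction of the negations of $\need(x)$, or by true if $x\notin G(U)$. By Lemma~\ref{needs}, the result holds on $Q$ exactly when the constraints hold on $G(Q)$. Clauses become clauses or disappear.
\end{proof}

For a set of atoms $A$ consistent with $F$, let $\BCN(A)$ be the set of atoms entailed by $F\cup A$. It is the intersection of the models that contain $A$. Forward chaining does not compute it, since $F$ is not Horn. It does once the side literals are supplied.

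\begin{lemma}
\label{least}
Let $G$ be a $D$-basis of $F$, and $A$ a set of atoms consistent with $F$.
\begin{enumerate}
\item If $M\supseteq A$ is a model of $F$, then $G(A\cup\side(M))$ is a lowering of $M$ and a model of $F$.
\item If $v\in G(A\cup\side(M))$ for every $M$ in a nonempty family of models, then $v\in G(A\cup Q)$, where $Q$ is the set of side literals common to the family.
\item $\BCN(A)=G(A\cup\side(\BCN(A)))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set in the first claim is contained in $M$ because $M$ satisfies $G$. It has the same side literals as $M$ and satisfies $G$, so it is a model by the definition of a basis. For the second claim, compute $\need$ for $(G,A,U)$. The set $\need(v)$ is contained in every $\side(M)$, hence in $Q$. In the third claim, $\supseteq$ holds because $F\models G$. An atom of $\BCN(A)$ belongs to all the models provided by the first claim, so the second claim gives $\subseteq$.
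\end{proof}

\section{The reconstruction algorithm}
\label{reconstruction}

The signing $D$ is given in this section. The algorithm first determines, for every head, the consequences of its unknown body. Heads for which these coincide are processed together. Their bodies are chosen from a list with at most one entry for each clause of $F$. The constraints come last.

\subsection{Where a head lives}

A literal $x\in D$ is \emph{critical} in a model $M$ of $F$ if it is true in $M$ and making it false produces a non-model.

\begin{definition}
If $x\in D$ is critical in some model of $F$, its \emph{home} $\home(x)$ is the set of atoms true in all models where it is critical. Otherwise, $x$ has no home.
\end{definition}

In the first example of the Introduction with $D=\{x\}$, the literal $x$ is critical exactly when $y$ is true. Its home is $\{x,y\}$, which exposes the body hidden by the input clauses.

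\begin{lemma}
\label{homes}
The homes can be computed in polynomial time with entailment tests. If $G^*$ is a $D$-basis of $F$, then $x$ has a home if and only if $G^*$ contains a rule $A_x\to x$. In that case $x$ is critical exactly in the models containing $A_x$, and $\home(x)=\BCN(A_x)$.
\end{lemma}

\begin{proof}
The literal $x$ is critical in a model if and only if that model falsifies $\delta$ for some clause $\delta\vee x$ of $F$. Therefore, $x$ has a home if and only if $F\not\models\delta$ for one such clause. An atom $v$ is in the home if and only if $F\models\delta\vee v$ for all of them.

Making $x$ false in a model is a lowering, and cannot falsify a rule with another head. The result is a non-model exactly when it falsifies a rule $A_x\to x$ of $G^*$, that is, when the model contains $A_x$. Such a model exists because $A_x$ is consistent with $F$.
\end{proof}

Every $x$ belongs to its home. A home $C$ is therefore partitioned into three sets:
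\[
H_C=\{x\mid\home(x)=C\},\quad
I_C=\{x\mid\home(x)\subsetneq C\},\quad
W_C=C\setminus(H_C\cup I_C).
\]
The set $W_C$ contains $\side(C)$. Given a set of rules $T$, those with head in $I_C$ are denoted $T_{<C}$, and those with head in $H_C\cup I_C$ are denoted $T_{\le C}$.

\subsection{A short list of bodies}

The body of an input clause may contain atoms outside $C$, and may lack atoms of $W_C$. Correcting both defects produces the candidate bodies.

\begin{definition}
A \emph{node} of the home $C$ is a set $s=(B\cap C)\cup W_C$ such that $B\to P$ is a clause of $F$ and $F\cup s$ entails every atom of $C$. The set of nodes is $N_C$.
\end{definition}

No relation between $P$ and $H_C$ is required. The next lemma shows that nodes are as good as the bodies of any basis.

\begin{lemma}
\label{nodes}
Let $G^*$ be a $D$-basis of $F$ with rules $A_x\to x$, and let $C$ be a home.
\begin{enumerate}
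\item $G^*_{\le C}(s)=C$ for every $s\in N_C$.
\item For every $h\in H_C$, some $s_h\in N_C$ is contained in $G^*_{<C}(A_h\cup\side(C))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $T\subseteq G^*$ and every set of atoms $A$,
\begin{equation}
\label{local}
T(A)\cap C\ \subseteq\ T_{\le C}\bigl((A\cap C)\cup W_C\bigr).
\end{equation}
This follows by induction on forward chaining. An atom $v$ of the left-hand side that is in neither $A$ nor $W_C$ is derived by its rule, which is in $T_{\le C}$. The body of that rule was derived earlier and is contained in $\home(v)\subseteq C$.

A node $s$ is contained in $C$ and entails it. Since $C$ is an intersection of models, $\BCN(s)=C$. Since $s$ contains $\side(C)$, Lemma~\ref{least} gives $G^*(s)=C$. The first claim follows from~(\ref{local}).

Let $h\in H_C$. Lemmas~\ref{least} and~\ref{homes} give $C=G^*(A_h\cup\side(C))$. Every atom added in this derivation has its body in $C$, hence its home in $C$. As a result,
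\begin{equation}
\label{given}
W_C\subseteq A_h\cup\side(C).
\end{equation}

Take a model $M\supseteq A_h$. Let $T$ be $G^*$ without the rules with head in $H_C$, and let $M'=T(A_h\cup\side(M))$. This lowering of $M$ contains $A_h$ but not $h$, so it is not a model of $F$. Some clause $B\to P$ of $F$ has $B\subseteq M'$ and $P\cap M'=\emptyset$. Define $s_h=(B\cap C)\cup W_C$. By~(\ref{local}) and~(\ref{given}),
\[
s_h\subseteq (M'\cap C)\cup W_C\subseteq G^*_{<C}(A_h\cup\side(C)).
\]

It remains to show that $s_h$ is a node. The set $G^*(B\cup\side(M))$ is a model containing $B$. It meets $P$, so it is not contained in $M'$. Since $M'$ contains $B\cup\side(M)$ and is closed under $T$, the derivation of that model applies a rule $A_k\to k$ with $k\in H_C$. Now $A_k\subseteq C$, and~(\ref{local}) gives $A_k\subseteq G^*_{\le C}(s_h)$. Therefore $F\cup s_h$ entails $A_k$, and with it $\BCN(A_k)=C$.
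\end{proof}

\subsection{What an iteration has to do}

An iteration attaches a node to every head in $H_C$, so that every node derives all of $C$. Only one piece of information matters to this task: which heads have to be supplied to get from one node to another.

\begin{definition}
A \emph{table} $(N,H,R)$ consists of a finite nonempty set of nodes $N$, a finite set of heads $H$ and sets $R(s,t)\subseteq H$ for $s,t\in N$, such that $R(s,s)=\emptyset$ and the \emph{triangle rule} $R(s,u)\subseteq R(s,t)\cup R(t,u)$ holds.

A \emph{solution} is a function $r:H\to N$ with the following property: for every $s\in N$, there is a linear order of $H$ in which every $h$ comes after all members of $R(s,r(h))$.
\end{definition}

Let $S$ be a set of rules with distinct heads, all in $I_C$. Assume that $N_C$ is nonempty and that $S(s\cup H_C)=C$ for every node $s$. Define $R(s,t)$ as the union of $\need(v)$ over $v\in t$, computed for $(S,s,H_C)$. By Lemma~\ref{needs}, it is the least $Q\subseteq H_C$ such that $t\subseteq S(s\cup Q)$.

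\begin{lemma}
\label{table}
Under these assumptions, $(N_C,H_C,R)$ is a table. A function $r$ solves it if and only if $S\cup\{r(h)\to h\mid h\in H_C\}$ derives $C$ from every node.
\end{lemma}

\begin{proof}
Clearly $R(s,s)=\emptyset$. The set $S(s\cup R(s,t)\cup R(t,u))$ contains $t\cup R(t,u)$, and therefore $u$. This proves the triangle rule.

If $r$ is a solution, all heads are derived from $s$, by induction along the order for $s$. Then so is $S(s\cup H_C)=C$. Conversely, let $C$ be derived from $s$. List the heads not in $s$ in order of derivation. Before $h$ is derived, $r(h)$ follows by $S$ from $s$ and the earlier heads, which therefore include $R(s,r(h))$. List the heads in $s$ last. This is harmless because no set $R(s,t)$ contains them.
\end{proof}

Section~\ref{iteration} shows how to solve tables in polynomial time.

\subsection{The algorithm for given signs}

\begin{algorithm}[Reconstruction]
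\label{alg-rec}
Input: $F$ and $D$.
\begin{enumerate}
\item Compute the homes, and set $G=\emptyset$.
\item For every home $C$, in order of increasing size:
\begin{enumerate}
\item set $S=G_{<C}$ and compute $N_C$;
\item fail if $N_C$ is empty or $S(s\cup H_C)\ne C$ for some $s\in N_C$;
\item find a solution $r$ of $(N_C,H_C,R)$, and fail if there is none;
\item add $r(h)\to h$ to $G$ for every $h\in H_C$, omitting tautologies.
\end{enumerate}
\item For every clause $B\to P$ of $F$:
\begin{enumerate}
\item set $P'=P\cap G(B\cup U)$, and fail if $F\not\models B\to P'$;
\item with $\need$ computed for $(G,B,U)$, produce the constraint
\begin{equation}
\label{constraint}
\bigvee_{b\in B}\neg b\ \vee\ \bigvee_{x\in P'}\bigwedge\need(x).
\end{equation}
\end{enumerate}
\item Return $G$ and the constraints.
\end{enumerate}
\end{algorithm}

Checking directly that $F$ entails~(\ref{constraint}) would mean testing the entailment of a DNF formula, a problem that is coNP-hard even for Horn premises. The algorithm tests a single clause instead. This suffices because every body lies within the home of its head.

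\begin{lemma}
\label{sound}
If Algorithm~\ref{alg-rec} does not fail, it returns a $D$-form equivalent to $F$.
\end{lemma}

\begin{proof}
The heads of $G$ are distinct because the sets $H_C$ are disjoint. Formula~(\ref{constraint}) contains no literal of $D$. The output is therefore a $D$-form. Its rules are entailed by $F$, since a node of $C$ entails all of $C$.

A model of the output that contains $B$ contains $\need(x)$ for some $x\in P'$. Being closed under $G$, it contains $x$. The output therefore entails every clause $B\to P$ of $F$.

It remains to prove that $F$ entails~(\ref{constraint}). Let $M\supseteq B$ be a model of $F$. Among the lowerings of $M$ that contain $B$ and are models of $F$, take a minimal one, $M_0$. Every literal of $D$ in $M_0\setminus B$ is critical in $M_0$. Its home is then contained in $M_0$, and so is the body of its rule in $G$, if it has one. By induction along the definition of $\need$, every $v\in M_0\cap G(B\cup U)$ satisfies $\need(v)\subseteq M_0$. Since $F\models B\to P'$, the model $M_0$ contains some $x\in P'$. Hence $\need(x)\subseteq\side(M_0)=\side(M)$, and $M$ satisfies~(\ref{constraint}).
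\end{proof}

The converse rests on the fact that all solutions of a table have the same effect on the later iterations.

\begin{lemma}
\label{complete}
If $F$ has a $D$-basis, Algorithm~\ref{alg-rec} does not fail, whichever solutions it picks.
\end{lemma}

\begin{proof}
Let $G^*$ be a basis with rules $A_x\to x$. The following is proved by induction on the homes: the iteration for $C$ does not fail, and afterwards
\begin{quote}
$(*)$ a set of atoms containing $\side(C)$ is closed under $G_{\le C}$ if and only if it is closed under $G^*_{\le C}$.
\end{quote}

The set $S=G_{<C}$ is the union of the sets $G_{\le C'}$ over the homes $C'\subsetneq C$. The same holds for $G^*$, and $\side(C')\subseteq\side(C)$. By induction, a set containing $\side(C)$ is closed under $S$ exactly when it is closed under $G^*_{<C}$.

Lemma~\ref{nodes} provides the nodes $s_h$, so $N_C$ is not empty. Let $L$ be the closure of a node $s$ under $S\cup\{s_h\to h\mid h\in H_C\}$. It contains $\side(C)$ and is closed under $G^*_{<C}$. If it contains $A_h$ for some $h\in H_C$, it contains $s_h$ and then $h$. It is therefore closed under $G^*_{\le C}$, which gives
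\[
C=G^*_{\le C}(s)\subseteq L\subseteq S(s\cup H_C)\subseteq C.
\]
Step 2b is passed, and $h\mapsto s_h$ is a solution by Lemma~\ref{table}.

Let $r$ be the solution actually picked, and let $A\supseteq\side(C)$. Suppose $A$ is closed under $G_{\le C}$. It is closed under $G^*_{<C}$. If it contains $A_h$ with $h\in H_C$, it contains the node $s_h$, and by Lemma~\ref{table} all of $C$, including $h$. Suppose instead that $A$ is closed under $G^*_{\le C}$. It is closed under $S$. If it contains a node $r(h)$, it contains $C$ by Lemma~\ref{nodes}, including $h$. This proves $(*)$.

For Step 3, let $B\to P$ be a clause of $F$ and $M\supseteq B$ a model. The set $A=G(B\cup\side(M))$ is contained in $M$, since $F\models G$. If $A$ contains a body $A_h$ of $G^*$, then $M$ contains $C=\home(h)$. In this case $\side(C)\subseteq A$, and $h\in A$ by $(*)$. Thus $A$ satisfies $G^*$. Being a lowering of $M$, it is a model of $F$, and contains some $x\in P$. This $x$ is in both $P'$ and $M$. Hence $F\models B\to P'$.
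\end{proof}

\section{The iteration function}
\label{iteration}

A table has $|N|^{|H|}$ candidate solutions. This section avoids enumerating them. Every solvable table with more than one node breaks into smaller tables arranged in a cycle. Any such decomposition is safe, and one can be found in polynomial time.

\subsection{Rings}

\begin{definition}
A \emph{ring} of length $t\ge2$ consists of a partition of $N$ into nonempty parts $N_1,\dots,N_t$, a partition of $H$ into possibly empty parts $H_1,\dots,H_t$, and \emph{gates} $g_i\in N_i$, such that for every $i$:
\[
R(u,v)\subseteq H_i\ \text{ for all } u,v\in N_i,
\qquad
R(g_i,g_{i+1})\subseteq H_i .
\]
Indices are taken modulo $t$.
\end{definition}

The gate is the cheapest way into a part, and reaching it is included in the cost of leaving the part.

\begin{lemma}
\label{gates}
In a ring, let $u\in N_i$ and $v\in N_j$ with $j\ne i$. Then $R(v,g_i)\subseteq H_j\cup H_{j+1}\cup\dots\cup H_{i-1}$. Moreover, $R(u,g_i)\subseteq R(u,v)$ and $R(v,g_i)\subseteq R(v,u)$.
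\end{lemma}

\begin{proof}
The first claim is the triangle rule along $v,g_j,g_{j+1},\dots,g_i$. It makes $R(v,g_i)$ disjoint from $R(u,g_i)$, which is contained in $H_i$. The other claims now follow from $R(u,g_i)\subseteq R(u,v)\cup R(v,g_i)$ and $R(v,g_i)\subseteq R(v,u)\cup R(u,g_i)$.
\end{proof}

\begin{lemma}
\label{ring-exists}
Every solvable table with at least two nodes has a ring.
\end{lemma}

\begin{proof}
Let $r$ be a solution. Call $Y\subseteq N$ self-sufficient if $R(u,v)\subseteq r^{-1}(Y)$ for all $u,v\in Y$. Singletons are self-sufficient. Among the partitions of $N$ into at least two nonempty self-sufficient sets, take one with the fewest parts.

Every part $Y$ has an exit: a node $v\notin Y$ such that $R(u,v)\subseteq r^{-1}(Y)$ for all $u\in Y$. If $r^{-1}(Y)=H$, any node outside $Y$ will do. Otherwise, pick $s\in Y$, and let $h$ be the first head in the order for $s$ such that $r(h)\notin Y$. Then $R(s,r(h))\subseteq r^{-1}(Y)$, and $r(h)$ is an exit by the triangle rule.

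Moving repeatedly from a part to the part of its exit leads to a cycle $N_1,\dots,N_t$ with $t\ge2$. Let $g_{i+1}$ be the exit of $N_i$. By the triangle rule, the union of these parts is self-sufficient. It is all of $N$, as otherwise merging them would contradict the choice of the partition. Setting $H_i=r^{-1}(N_i)$ completes a ring.
\end{proof}

The next lemma applies to every ring, whether or not it comes from a solution.

\begin{lemma}
\label{ring-safe}
Given a ring, the table is solvable if and only if all its restrictions $(N_i,H_i,R)$ are. The union of their solutions is a solution.
\end{lemma}

\begin{proof}
Let $r$ solve the table. For $h\in H_i$, define $r_i(h)=r(h)$ if $r(h)\in N_i$, and $r_i(h)=g_i$ otherwise. For $s\in N_i$, Lemma~\ref{gates} gives $R(s,r_i(h))\subseteq R(s,r(h))\cap H_i$. The order for $s$, restricted to $H_i$, shows that $r_i$ is a solution.

Conversely, let $r$ be the union of solutions $r_i$, and let $s\in N_i$. List $H_i$ in its order for $s$. Continue with $H_{i+1},\dots,H_{i-1}$, listing each $H_j$ in its order for $g_j$. The condition holds for the heads in $H_i$. For $h\in H_j$ with $j\ne i$, the set $R(s,r(h))$ is contained in $R(s,g_j)\cup R(g_j,r_j(h))$. The first of these lies in $H_i\cup\dots\cup H_{j-1}$ by Lemma~\ref{gates}. The second precedes $h$ within $H_j$.
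\end{proof}

\subsection{Finding the gates}

The search concentrates on rings of minimum length, called \emph{shortest}. They admit no shortcuts.

\begin{lemma}
\label{shortcut}
In a shortest ring, if $u\in N_i$, $v\in N_j$ and $R(u,v)\subseteq H_i$, then $j=i$ or $j=i+1$.
\end{lemma}

\begin{proof}
Otherwise, merge $N_j,N_{j+1},\dots,N_i$ into one part with gate $g_j$, and merge their sets of heads into $H'$. Every step of the closed walk $g_j,\dots,g_i,u,v,g_j$ requires only heads in $H'$. By the triangle rule, so does going between any two merged nodes, or from $g_j$ to $g_{i+1}$. At least two parts are merged, and $N_{i+1}$ is not among them. The result is a shorter ring.
\end{proof}

A node $c\in A$ \emph{splits} a set $A\subseteq N$ if $A\setminus\{c\}$ has a partition into nonempty sides $A'$ and $A''$ such that $R(u,c)\subseteq R(u,v)$ whenever $u$ and $v$ are on different sides. This is a connectivity test. Join two nodes $u,v$ of $A\setminus\{c\}$ if $R(u,c)\not\subseteq R(u,v)$ or $R(v,c)\not\subseteq R(v,u)$; then $c$ splits $A$ exactly when this graph is disconnected.

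Let $|N|\ge2$, and start with the list containing $N$ alone. While some set $A$ in the list is split by a node $c$, replace it by $A'\cup\{c\}$ and $A''\cup\{c\}$. The sets in the final list are the \emph{blocks}. The sum of $|A|-1$ over the list never changes, and every set has at least two nodes. There are therefore at most $|N|-1$ blocks, and they are found in polynomial time.

\begin{lemma}
\label{blocks}
If a ring exists, some block is the set of gates of a shortest ring.
\end{lemma}

\begin{proof}
The list always includes a set containing all gates of some shortest ring. This is true initially. Let $A$ be such a set, split by $c$, and number the parts so that $c\in N_1$.

If $g_i$ and $g_{i+1}$ were on different sides for some $2\le i\le t-1$, then $R(g_i,c)\subseteq R(g_i,g_{i+1})\subseteq H_i$ would contradict Lemma~\ref{shortcut}. Hence $g_2,\dots,g_t$ are on the same side, say $A'$. If $g_1\in A''$, make $c$ the gate of $N_1$. This preserves the ring, since $R(g_t,c)\subseteq R(g_t,g_1)\subseteq H_t$ and $R(c,g_2)\subseteq R(c,g_1)\cup R(g_1,g_2)\subseteq H_1$. All gates are now in $A'\cup\{c\}$.

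In the end, a block $A$ contains all gates of a shortest ring. If it also contained a node of some $N_i$ other than $g_i$, Lemma~\ref{gates} would make $g_i$ split it into $(A\cap N_i)\setminus\{g_i\}$ and $A\setminus N_i$.
\end{proof}

\subsection{Putting the gates in order}

Fix a block $A$. Two things are still unknown: the cyclic order of its nodes, and the parts of the other nodes. The second can be expressed as a condition on the first.

Let $H_0$ be the set of heads that are in no $R(g,g')$ with $g,g'\in A$. For $u\notin A$ and $g\in A$, let $\Delta(u,g)=R(u,g)\cup R(g,u)$. By the triangle rule, $\Delta(u,g)\cap H_0$ does not depend on $g$; call it $\Delta_0(u)$. Join two nodes outside $A$ when their sets $\Delta_0$ meet. The connected components are the \emph{groups}. For a group $Y$ and $g\in A$, define its demand and its options as
\begin{align*}
\dem(Y,g)&=\textstyle\bigcup_{u\in Y}\Delta(u,g)\setminus H_0,\\
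\opt(Y)&=\{g'\in A\mid R(s,g')\subseteq R(s,u)\text{ for all }s\in A,\ u\in Y\}.
\end{align*}

The successor of $g$ in a cyclic order of $A$ is denoted $g^+$. The order is \emph{fit} if:
\begin{description}
\item[(F1)] the sets $R(g,g^+)$ for $g\in A$ are pairwise disjoint;
\item[(F2)] every group $Y$ has a node $g\in\opt(Y)$ such that $\dem(Y,g)\subseteq R(g,g^+)$ and $\opt(Y)\subseteq\{g,g^+\}$.
\end{description}

\begin{lemma}
\label{fit}
A ring can be built from a fit order in polynomial time. If $A$ is the set of gates of a shortest ring, the order of that ring is fit.
\end{lemma}

\begin{proof}
In every cyclic order, the union of the sets $R(g,g^+)$ is $H\setminus H_0$, by the triangle rule.

Given a fit order, assign each group to a node $g$ as in (F2). The part of $g$ comprises $g$ and its groups. Its heads are $R(g,g^+)$ and the sets $\Delta_0(u)$ of the nodes in its groups. Different parts receive disjoint sets of heads, by (F1) and the definition of groups. Unassigned heads are placed anywhere. Every $u\ne g$ in the part of $g$ has $\Delta(u,g)$ within the heads of that part. The triangle rule through $g$ then gives the conditions of a ring.

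Consider now a shortest ring with gates $A$. Condition (F1) is immediate, and $H_i\setminus H_0=R(g_i,g_{i+1})$. Every $u\in N_i\setminus A$ has $\Delta(u,g_i)\subseteq H_i$. Each group $Y$ therefore lies in a single part $N_i$, and $\dem(Y,g_i)\subseteq R(g_i,g_{i+1})$. Lemma~\ref{gates} gives $g_i\in\opt(Y)$. If $g_j\in\opt(Y)$ and $u\in Y$, then $R(g_i,g_j)\subseteq R(g_i,u)\subseteq H_i$. By Lemma~\ref{shortcut}, $j$ is $i$ or $i+1$.
\end{proof}

Both conditions only ask that certain sets follow one another around the cycle.

\begin{lemma}
\label{order}
A fit order of $A$ can be found in polynomial time if one exists.
\end{lemma}

\begin{proof}
A \emph{pattern} is an ordered partition $(L_1,\dots,L_p)$ of $A$, where empty classes are ignored. A cyclic order matches it if, read from a suitable node, it lists all of $L_1$, then all of $L_2$, and so on. Fitness is first translated into polynomially many patterns.

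For a head $h$, write $u\succeq_h v$ if $h\notin R(u,v)$. This is a preorder on $A$ by the triangle rule. The head $h$ is in at most one set $R(g,g^+)$ exactly when the cycle can be read as a non-increasing sequence. This means that the preorder is total and that the order matches the pattern $(L_1,\dots,L_p)$ of its equivalence classes, from highest to lowest. These patterns express (F1). If some preorder is not total, no fit order exists.

Assume (F1), and consider a group $Y$. If $\opt(Y)$ is empty or has more than two nodes, (F2) is impossible.

If $\opt(Y)=\{g\}$, every $h\in\dem(Y,g)$ has to be in $R(g,g^+)$. Since $h\notin H_0$, its pattern has $p\ge2$, and the step that requires $h$ starts from the last node of $L_p$. The condition is that $g\in L_p$ and that the order matches $(L_1,\dots,L_{p-1},L_p\setminus\{g\},\{g\})$.

If $\opt(Y)=\{g,g'\}$, call the step from $g$ to $g'$ allowed if $\dem(Y,g)\subseteq R(g,g')$, and symmetrically for the opposite step. The order has to take an allowed step. This is impossible if neither is allowed. It is the pattern $(\{g,g'\},A\setminus\{g,g'\})$ if both are. If only one is, say the first, it is the pattern $(\{g\},\{g'\},A\setminus\{g,g'\})$.

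It remains to match all patterns at once. Fix $a\in A$ and cut the cycle there, leaving a linear order of $A\setminus\{a\}$. Rotate each pattern so that $a\in L_p$. It is then matched if and only if $L_1\cup\dots\cup L_{p-1}$ is consecutive and every node of $L_i$ precedes every node of $L_j$ for $i<j<p$.

Lemma~\ref{pq} turns the requirements of consecutiveness into a PQ-tree, or finds them impossible. The precedences are imposed by reordering the tree, as in~\cite{KKOSV}. Whether $u$ precedes $v$ depends only on the order of the children of their lowest common ancestor. The vertices of the tree can therefore be treated independently, by topological sorting at a P-node and by trying both directions at a Q-node.
\end{proof}

\subsection{Assembling the pieces}

\begin{lemma}
\label{solve}
A polynomial algorithm finds a solution of a table or reports that none exists.
\end{lemma}

\begin{proof}
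If there is a single node, map all heads to it. Otherwise, compute the blocks and search each for a fit order. If none has one, the table is unsolvable by Lemmas~\ref{ring-exists}, \ref{blocks} and~\ref{fit}. If one has, build the ring and solve its parts recursively. This is correct by Lemma~\ref{ring-safe}. Each ring partitions its nodes into at least two parts, so fewer than $2|N|$ calls are made.
\end{proof}

\begin{theorem}
\label{fixed}
Given a CNF formula $F$ and a signing $D$ of some of its variables, Algorithm~\ref{alg-rec} returns a $D$-form equivalent to $F$ if and only if one exists. It runs in polynomial time with an oracle for entailment tests.
\end{theorem}

\begin{proof}
Correctness follows from Lemmas~\ref{basis}, \ref{sound} and~\ref{complete}. There are at most $|D|$ homes, each with no more nodes than $F$ has clauses. Computing the homes, recognizing the nodes and checking Step 3a take polynomially many entailment tests. The rest is polynomial by Lemmas~\ref{needs} and~\ref{solve}.
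\end{proof}

\section{Choosing the signs}
\label{signs}

Only the set of variables $X$ is given now, and $D$ ranges over the signings of its subsets. Theorem~\ref{fixed} applies to all of them, treating the variables still unsigned like those outside $X$. The rules it returns dictate further signs. When they dictate no more, the signs chosen so far can be kept for good.

Since several signings are compared, interpretations are again sets of literals. A literal is \emph{inner} if its variable is in $X$, and \emph{outer} otherwise. A signing $E$ of all of $X$ is \emph{good} if $F$ has an $E$-basis.

\subsection{Signs that are forced}

An inner literal may occur in a body without being needed there. Such occurrences say nothing about signs, and have to be removed first.

\begin{definition}
Let $A$ be a set of inner literals, $Q$ a set of outer literals and $\ell$ an inner literal. A clause $A\cup Q\to\ell$ entailed by $F$ is \emph{normal} if:
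\begin{enumerate}
\item $A\cup Q$ is consistent with $F$;
\item $Q$ contains every outer literal entailed by $F\cup A\cup Q$;
\item $F\not\models A'\cup Q\to\ell$ for every $A'\subsetneq A$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{normalize}
A $D$-basis can be turned into a $D$-basis of normal rules in polynomial time with entailment tests.
\end{lemma}

\begin{proof}
For each rule $B\to\ell$, let $Q$ be the set of outer literals entailed by $F\cup B$. Start with the inner literals of $B$ as $A$, and delete them one at a time as long as $F\models A\cup Q\to\ell$ remains true. The resulting rule is normal, since $F\cup B$ is consistent and entails $A\cup Q$.

If a lowering of a model contains $B$, the model contains $B$ and hence $Q$. The lowering has the same outer literals, so it contains $A\cup Q$. A lowering that satisfies the new rules therefore satisfies the old ones, and is a model.
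\end{proof}

A normal rule passes the sign of its head on to its body. Each of its inner literals is also shown to be necessary by two models that agree outside $X$.

\begin{lemma}
\label{forced}
Let $E$ be good, and let $A\cup Q\to\ell$ be normal with $\ell\in E$. Then $A\subseteq E$. Moreover, for every $m\in A$ there are models $M_0$ and $M_1$ of $F$ with the same outer literals such that
\[
A\cup Q\subseteq M_1,\qquad (A\setminus\{m\})\cup\{\neg\ell\}\subseteq M_0 .
\]
\end{lemma}

\begin{proof}
Let $G$ be an $E$-basis. The side literals for $E$ are the outer literals. Take any $A'\subseteq A\cap E$ with $A'\ne A$.

Some model $M_1\supseteq A\cup Q$ has $\ell\notin G(A'\cup\side(M_1))$. Indeed, such models exist and their common outer literals are exactly $Q$. If all of them allowed deriving $\ell$, Lemma~\ref{least} would give $\ell\in G(A'\cup Q)$, against the third condition of normality.

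Let $M_0$ be the model whose true atoms are $G(A'\cup\side(M_1))$. It contains $A'$, $Q$ and $\neg\ell$. It is a lowering of $M_1$, so it also contains $A\setminus E$, whose members are negations of literals of $E$.

If $A\not\subseteq E$, the choice $A'=A\cap E$ makes $M_0$ falsify $A\cup Q\to\ell$, which is impossible. Hence $A\subseteq E$. The choice $A'=A\setminus\{m\}$ proves the second claim.
\end{proof}

\subsection{Signs that can be kept}

\begin{definition}
A signing $D$ of a subset of $X$ is \emph{settled} if $F$ has a $D$-basis whose bodies contain only literals of $D$ and outer literals.
\end{definition}

The empty signing is settled. A settled signing can overwrite any good one, however much the two disagree.

\begin{lemma}
\label{overwrite}
Let $D$ be settled and $E$ be good. Let $E_0$ comprise the literals of $E$ whose variables do not occur in $D$. Then $D\cup E_0$ is good.
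\end{lemma}

\begin{proof}
Let $G_D$ be a basis showing that $D$ is settled. Take an $E$-basis of normal rules, and let $G_0$ be its rules with head in $E_0$. By Lemma~\ref{basis}, $G_0$ is an $E_0$-basis.

No body of $G_0$ contains the negation of a literal of $D$. Suppose that $A\cup Q\to\ell$ is in $G_0$, with $m\in A$ and $\neg m\in D$. Take $M_0$ and $M_1$ from Lemma~\ref{forced}. Let $M_2$ result from $M_0$ by making false every literal of $D$ that is false in $M_1$.

A literal of $D$ is true in $M_2$ exactly when it is true in both $M_0$ and $M_1$, and all three have the same outer literals. A body of $G_D$ that is true in $M_2$ is therefore true in both models. So is its head, which is then true in $M_2$. Thus $M_2$ is a $D$-lowering of $M_0$ satisfying $G_D$, and is a model of $F$.

The model $M_2$ contains $(A\setminus\{m\})\cup Q$, on which $M_0$ and $M_1$ agree. It contains $m$, because $\neg m\in D$ is false in $M_1$. It contains $\neg\ell$, because the variable of $\ell$ is not in $D$. This contradicts $F\models A\cup Q\to\ell$.

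Consequently, $G_D\cup G_0$ is a set of rules for the signing $D\cup E_0$. Its heads are distinct, and it is entailed by $F$. Let $M'$ be a $(D\cup E_0)$-lowering of a model $M$, and let it satisfy these rules. Let $M''$ agree with $M'$ on the variables of $D$ and with $M$ elsewhere. It is a $D$-lowering of $M$. It satisfies $G_D$ because it agrees with $M'$ on all variables of $G_D$. It is therefore a model. In turn, $M'$ is an $E_0$-lowering of $M''$ satisfying $G_0$, and is a model. Hence $G_D\cup G_0$ is a basis.
\end{proof}

\subsection{The complete algorithm}

\begin{algorithm}[Reconstruction with signs]
\label{alg-signs}
Input: $F$ and $X$. The procedure $\mathit{extend}(D)$ works on its own copy of $D$ and repeats the following steps.
\begin{enumerate}
\item Run Algorithm~\ref{alg-rec} on $F$ and $D$, and fail if it fails.
\item Make its rules normal. Let $D'$ be $D$ plus the inner literals in their bodies.
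\item Fail if $D'$ contains a literal and its negation.
\item Return $D$ if $D'=D$. Otherwise, continue with $D'$ in place of $D$.
\end{enumerate}
The main loop starts from $D=\emptyset$. While some $x\in X$ has no literal in $D$, it replaces $D$ by $\mathit{extend}(D\cup\{x\})$ or, if that fails, by $\mathit{extend}(D\cup\{\neg x\})$. If both fail, the algorithm fails. Once $D$ signs all of $X$, it returns $D$ and the output of Algorithm~\ref{alg-rec} on $F$ and $D$.
\end{algorithm}

\begin{theorem}
\label{main}
Given a CNF formula $F$ and a set $X$ of its variables, Algorithm~\ref{alg-signs} returns a single-head form over $X$ equivalent to $F$ if and only if one exists. It runs in polynomial time with an oracle for the entailment of clauses from $F$. Its output has at most $|X|$ rules, and one constraint of shape~(\ref{constraint}) for each clause of $F$.
\end{theorem}

\begin{proof}
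Every round of $\mathit{extend}$ but the last signs a new variable, and so does every iteration of the main loop. Algorithm~\ref{alg-rec} is therefore called $O(|X|^2)$ times. The running time follows from Theorem~\ref{fixed} and Lemma~\ref{normalize}. Any output is correct by Theorem~\ref{fixed}, and has the stated shape by construction.

A set returned by $\mathit{extend}$ is settled, as witnessed by the normal basis of its last round. The set $D$ of the main loop is therefore always settled.

A call of $\mathit{extend}$ on a subset of a good signing $E$ does not fail. Its Step 1 succeeds on every subset of $E$, by Lemma~\ref{basis} and Theorem~\ref{fixed}. By Lemma~\ref{forced}, the set $D'$ is again a subset of $E$, so Step 3 is passed and the argument repeats.

Suppose a good signing exists. At every iteration of the main loop, Lemma~\ref{overwrite} provides one that contains $D$. It also contains $x$ or $\neg x$, so at least one of the two calls succeeds. The final $D$ is settled, so it has a basis, and the last run of Algorithm~\ref{alg-rec} succeeds.
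\end{proof}

An entailment test amounts to assigning values to some variables and checking satisfiability. With Lemma~\ref{forget}, this gives the following consequence.

\begin{corollary}
On every class of CNF formulae with polynomial entailment of clauses, an equivalent single-head form over $X$ is found in polynomial time if one exists. In that case, $X$ can be forgotten in polynomial time, with a result that is not necessarily clausal. Such classes include Horn formulae, renamable Horn formulae, 2CNF formulae and formulae of bounded treewidth.
\end{corollary}

The output can often be made clausal. If $X$ comprises all variables, there are no side literals, and each constraint~(\ref{constraint}) is a clause or is trivially true. If every clause of $F$ has at most $d$ literals in $D$, each constraint distributes into at most $(2n)^d$ clauses.

In particular, let $F$ be definite Horn and $D$ the set of all positive literals. No negative clause is entailed by $F$, so all constraints produced by Algorithm~\ref{alg-rec} are trivially true. Theorem~\ref{fixed} then gives the main theorem of~\cite{L-rec} with a polynomial running time.

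Clauses cannot be demanded in all cases. Let $X=\{x_1,\dots,x_p\}$, and let $F$ comprise $x_1\vee\dots\vee x_p$ and the clauses of the equivalences $x_i\leftrightarrow a_i\wedge b_i$. Replacing the first clause by the constraint $\bigvee_i(a_i\wedge b_i)$ gives a single-head form over $X$. This constraint is also the result of forgetting $X$. It is monotone and has $2^p$ prime implicates, so each of its CNFs has at least $2^p$ clauses. By Lemma~\ref{forget}, so does every clausal single-head form of $F$ over $X$.

\section{Could it be more general?}
\label{limits}

Theorem~\ref{main} uses an oracle, and allows only one head in each clause. Neither restriction can be lifted unless P${}={}$NP.

\subsection{Without the oracle}

Recognition reduces to entailment by Theorem~\ref{main}. There is also a reduction in the opposite direction.

\begin{theorem}
Let $F'$ comprise a CNF formula $F$, the negations of the literals of a clause $\gamma$, and the clauses $a\to x$, $b\to x$, $x\to c$, $x\to d$ over five new variables. Then $F'$ has an equivalent single-head form over $\{x\}$ if and only if $F\models\gamma$. In particular, the existence of an equivalent single-head form is coNP-hard on arbitrary CNF formulae.
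\end{theorem}

\begin{proof}
If $F\models\gamma$, then $F'$ is equivalent to the constraint false. Otherwise, fix a model of $F\wedge\neg\gamma$ and vary only the new variables.

Suppose $F'$ has an $\{x\}$-basis, and make $x$, $c$ and $d$ true. The literal $x$ is critical in the two models where exactly one of $a$ and $b$ is true. By Lemma~\ref{homes}, both contain the body of its rule, which therefore mentions neither $a$ nor $b$. The model where $a$ and $b$ are false then contains that body too. Yet $x$ is not critical in it, a contradiction.

The argument for a $\{\neg x\}$-basis is symmetric. Make $x$, $a$ and $b$ false. The literal $\neg x$ is critical when exactly one of $c$ and $d$ is true, but not when both are.
\end{proof}

\subsection{With several heads in a clause}

A wider reading of the question in~\cite{L-rec} only asks that each variable occur positively at most once, so that a clause may have several heads. Call a set of non-tautological clauses \emph{disjunctive single-head} if, for some signing $D$ of all variables, each literal of $D$ is in at most one clause. Recognizing its equivalents is hard even when entailment is trivial.

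\begin{theorem}
Deciding whether a CNF formula is equivalent to a disjunctive single-head formula is NP-hard, even if the list of all its models is part of the input. The same holds if $D$ is required to be the set of positive literals.
\end{theorem}

\begin{proof}
Deciding whether the edges of a simple cubic graph can be partitioned into three perfect matchings is NP-complete~\cite{Holyer}. The graph can be assumed to have at least six vertices. Take its edges as variables. The \emph{star} of a vertex is the interpretation that makes exactly its three edges true.

A CNF formula $F$ whose models are the stars is built in polynomial time. Order the variables, and add a clause excluding each shortest sequence of initial values that begins no star.

Suppose the three matchings exist. Take the positive clause of each matching, and a negative clause for each pair of disjoint edges and for each triangle. The negative clauses confine the true edges to a single vertex, and the positive clauses require three of them. This formula is equivalent to $F$, and every variable occurs positively once.

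Conversely, let an equivalent formula be disjunctive single-head with signing $D$. Flipping one variable of a star never gives a star. Hence, whenever a literal $\ell$ is true in a star, it is the only true literal of some clause. For $\ell\in D$, this is always the same clause $\gamma_\ell$. The other literals of $\gamma_\ell$ are then false in every star where $\ell$ is true.

Suppose $\neg e\in D$. This literal is true in at least four stars. A literal $\neg f$ is false in only two stars, and a literal $f\ne e$ is true in a star where $e$ is false. The clause $\gamma_{\neg e}$ is thus $\neg e$ alone, which $F$ does not entail. Therefore, all literals of $D$ are positive.

No other edge shares both endpoints with $e$, so $\gamma_e$ has no negative literal. Its other edges are disjoint from $e$. Every edge $f$ in it has $\gamma_f=\gamma_e$, so $\gamma_e$ is a matching. It is perfect because the clause is true in every star. Every edge is in exactly one such clause, which gives the partition.
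\end{proof}

\section{Conclusions}

Single-head reconstruction does not depend on the Horn restriction. For an arbitrary CNF formula and an arbitrary set of variables, both the signs and the rules can be found in polynomial time from the clauses of the formula and from tests of which clauses it entails. Wherever those tests are polynomial, so is the reconstruction, and so is the forgetting that follows a successful one.

Three matters are left open. On unrestricted CNF formulae, the existence of a single-head form is shown to be coNP-hard and in $\mathrm{P}^{\mathrm{NP}}$, and its exact class is not determined. A clausal form may have to be exponential, and the algorithm is not guaranteed to find a small one when it exists. Finally, the degree of the polynomial has not been optimized, and the algorithm has not been implemented.

\end{document}
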